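\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ab}{\overline{a}}
\newcommand{\bb}{\overline{b}}
\newcommand{\xb}{\overline{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\res}{res}

\title{Linear convergence with and without error bounds:\\
the necessity of subtransversality for inconsistent feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luke, Teboulle and Thao conjectured that subtransversality is necessary for R-linear convergence of alternating projections between sets that do not meet. We show that this is false and that no weaker error bound can take its place. There are convex sets with a unique best approximation pair for which all sequences converge linearly at one common rate, while any prescribed error bound fails at every small distance from the solution. The same happens for gradient descent and the proximal point algorithm. We then prove the conjecture for two large classes of problems. The first consists of semialgebraic or definable sets, not necessarily convex, at an attracting fixed point where the projectors are calm. Here linear convergence of each individual sequence is equivalent to metric subregularity, and we compute the exact worst rate. The second consists of convex sets with quadratically exposed faces, with arbitrary solution sets, and includes semidefinite feasibility. For disjoint convex sets in the plane with a unique best approximation pair, the exact criterion is subtransversality on average over scales.
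\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 49J53, 65K10; Secondary 14P10, 47H09, 90C25, 90C26.}

\section{Introduction}
Local linear convergence of a fixed point algorithm is almost always derived from an error bound. For a general mapping the bound is metric subregularity, and for projection methods it is subtransversality of the sets or a stronger property \cite{BB,BNP,DIL,HL,LM,LTTam}. Luke, Teboulle and Thao \cite{LTT} asked whether such bounds can be avoided. They proved that metric subregularity is necessary if every step reduces the distance to the fixed points by one fixed factor \cite[Theorem 3.12]{LTT}. For two \emph{intersecting} convex sets they proved more: subtransversality follows as soon as all nearby sequences of alternating projections converge R-linearly at a common rate \cite[Theorem 5.4]{LTT}. They conjectured that subtransversality, in its extension to inconsistent problems, is also necessary for R-linear convergence when the sets do not intersect.

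The difficulty is that R-linear convergence concerns only the tail of each sequence, whereas an error bound concerns the first step from every point. Converse results such as those of \cite{DH,NNG} avoid this by assuming estimates that are uniform in the starting point. For subspaces, linearity supplies the uniformity \cite{BDH}. For intersecting convex sets it comes from the fact that alternating projections never speed up \cite[Lemma 5.1]{LTT}, and this fails when there is a gap between the sets.

Section \ref{s:notation} distinguishes three readings of R-linear convergence: \emph{individual}, at a \emph{common rate}, and \emph{uniform}. Section \ref{s:fp} treats fixed point iterations. Its first result (Theorem \ref{t:flat}) is a smooth convex function which is as flat as we please at every scale, although every gradient or proximal sequence converges linearly to its unique minimizer. We then give three settings in which an error bound is necessary (Proposition \ref{t:log}, Theorems \ref{t:dd} and \ref{t:cmp}). Section \ref{s:ncvx} proves the conjecture for definable nonconvex sets at attracting fixed points with calm projectors (Theorem \ref{t:tame}). Section \ref{s:cvx} specializes to convex sets, where the conjecture is refuted in all three readings, and gives the exact criterion in the plane (Theorem \ref{t:plane}). The answers for alternating projections are as follows.

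\begin{center}\small
\begin{tabular}{llll}
sets & fixed points & convergence & is subtransversality necessary?\\\hline
convex, $C^{1,1}$, in $\R^3$ & unique & common rate & no, nor any error bound (Theorem \ref{t:false})\\
convex, $C^{1,1}$, in $\R^2$ & unique & uniform & only up to a logarithm (Example \ref{x:log})\\
convex, semialgebraic & arbitrary & finite & no (Example \ref{x:finite})\\
convex, semialgebraic & arbitrary & uniform & yes (Theorem \ref{t:true})\\
convex, quadratically exposed & arbitrary & common rate & yes (Theorem \ref{t:true})\\
definable, calm projectors & attracting & individual & yes (Theorem \ref{t:tame})
\end{tabular}
\end{center}

Several ingredients have predecessors. Convex functions with prescribed bad behavior across scales are constructed in \cite{BP}. Our problem is to make such behavior invisible to the tail of \emph{every} sequence. Section \ref{s:ncvx} uses Asplund's convex potential for the projector \cite{Asp}, and the monotonicity behind the nonlinear power method \cite{Boyd} and \cite[Lemma 5.1]{LTT}. Example \ref{x:log} is in the spirit of Shapiro's nondifferentiable projector \cite{Sha}. Example \ref{x:finite} exploits the difference between pointwise and uniform regularity, known for intersecting sets from \cite{BBT}. Finite termination under an error bound is studied in \cite{BBS}.

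\section{Notation and basic definitions}\label{s:notation}
Let $\E$ be a Euclidean space and $P_A$ the possibly set-valued projector onto a nonempty closed set $A$. For $T:\E\rightrightarrows\E$ we put $\Fix T:=\{x\mid x\in Tx\}$ and consider sequences with $x_{k+1}\in Tx_k$.

\begin{defn}[forms of R-linear convergence]
The iteration converges R-linearly \emph{individually} near $\xb\in\Fix T$ if, for every sequence starting in some neighborhood of $\xb$, there are $\widetilde x\in\Fix T$, $\gamma>0$ and $c\in(0,1)$ with
\[
\|x_k-\widetilde x\|\le\gamma c^k\quad\forall k\in\mathbb N.
\]
It does so \emph{at a common rate} if $c$ can be chosen independently of the sequence, and \emph{uniformly} if both $c$ and $\gamma$ can.
\end{defn}

The mapping $T-\Id$ is \emph{metrically subregular} at $\xb$ (for $0$) if $\dist(x,\Fix T)\le\kappa\dist(x,Tx)$ for some $\kappa$ and all $x$ near $\xb$. A single-valued $T$ is \emph{averaged} if, for some $\nu\in(0,1]$,
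\begin{equation}\label{e:av}
\|Tx-Ty\|^2+\nu\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2\quad\forall x,y.
\end{equation}
We then write $\res(x):=\|x-Tx\|$. The following facts are standard when $\Fix T\neq\emptyset$ \cite{BC,BNP}. The set $\Fix T$ is closed and convex, and every sequence converges to one of its points. The residual and the distance to each fixed point are nonincreasing along the sequence. Metric subregularity at $\xb$ implies uniform R-linear convergence near $\xb$.

Alternating projections are given by $b_k\in P_Bx_k$, $x_{k+1}\in P_Ab_k$, that is, by $T_{AP}:=P_AP_B$. We call $(\ab,\bb)$ a \emph{fixed pair} if $\bb\in P_B\ab$ and $\ab\in P_A\bb$. Its \emph{gap vector} is $g:=\bb-\ab$.

\begin{defn}[subtransversality]\label{d:sub}
For a fixed pair $(\ab,\bb)$ let
\[
\Psi(x):=\dist(x+g,P_Bx)+\dist\big(x,P_A(x+g)\big).
\]
The collection $\{A,B\}$ is \emph{subtransversal} at $(\ab,\bb)$ if $\dist(x,\Psi^{-1}(0))\le\kappa\Psi(x)$ for some $\kappa$ and all $x$ near $\ab$.
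\end{defn}

This is \cite[Definition 4.4]{LTT}, which comes from \cite[Definition 3.2]{LTTam}, taken relative to the affine subspace $\{(x,x+g)\mid x\in\E\}$ as in \cite[Proposition 4.10]{LTT}. For $g=0$ it is ordinary subtransversality.

\emph{Definable} means definable in a fixed o-minimal expansion of the real field, and the reader may substitute ``semialgebraic''. We use three facts \cite{vdD}. Sets described by first-order formulas in definable data are definable. Bounded definable functions of one variable have one-sided limits. A definable set has finitely many connected components, and any two points of one component are joined in it by a continuous path that is $C^1$ off a finite set.

\section{Linearly convergent fixed point iterations}\label{s:fp}
\subsection{Linear convergence without an error bound}

\begin{thm}[no error bound is necessary for linear convergence]\label{t:flat}
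Let $\omega:(0,1]\to(0,1]$ be nondecreasing. There is a convex function $h:\R^4\to\R_+$ with $1$-Lipschitz gradient, vanishing exactly at $0$, with the following properties.
\begin{enumerate}[(i)]
\item $\min_{\|x\|=r}h(x)\le\omega(r)$ for every $r\in(0,1]$.
\item Every gradient sequence $x_{k+1}=x_k-\lambda_k\nabla h(x_k)$ with steps in a compact subset of $(0,1)$, and every proximal sequence $x_k=x_{k+1}+\lambda_k\nabla h(x_{k+1})$ with steps in a compact subset of $(0,\infty)$, satisfies
\begin{equation}\label{e:rate}
\|x_{k+1}\|\le\big(1+\tfrac25\lambda_k\big)^{-1}\|x_k\|\quad\text{for all large }k.
\end{equation}
\end{enumerate}
On $\R^2$ there is such a function with (i) holding along a sequence $r\downarrow0$.
\end{thm}

Since $\|\nabla h\|^2\le2h$, the gradient is also as small as we please somewhere on each sphere. The idea is to start from a homogeneous function whose descent sequences cross the right half-plane at most once. We then dig deep valleys into that half-plane at widely separated scales.

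\begin{proof}
\emph{Step 1: the homogeneous function.} Let $\theta$ be the polar angle on $\R^2$. Choose a smooth $2\pi$-periodic function $\chi$ with $\chi'<0$ on $(3\pi/4,5\pi/4)$ and $\chi'>0$ on $(5\pi/4,11\pi/4)$. Put
\[
q(x):=\tfrac14\big(1+\delta\chi(\theta)\big)\|x\|^2,
\]
with $\delta>0$ so small that $\nabla q-\frac12\Id$ is $\frac1{20}$-Lipschitz. Then $q$ is convex, $\nabla q$ is $0.55$-Lipschitz, and
\begin{equation}\label{e:q}
\|\nabla q(x)-\tfrac12x\|\le\tfrac1{20}\|x\|,\qquad 2q(x)=\ip{\nabla q(x)}{x}\ge0.45\|x\|^2.
\end{equation}

\emph{Step 2: the valleys.} Put $r_1:=1$, $r_2:=1/2$ and, for $j\ge1$,
\[
\varepsilon_j:=\min\{\omega(r_{j+1}),r_{j+1}\},\qquad r_{j+2}:=2^{-j-3}\varepsilon_j,\qquad
q_j(u):=\varepsilon_j+\tfrac12\|u-r_je_1\|^2,
\]
where $e_1=(1,0)$. Both $(r_j)$ and $(\varepsilon_j)$ are nonincreasing and tend to $0$. Let $J$ be the set of odd, or of even, positive integers. Let $f=f_J$ be the largest convex function lying below $q$ and all $q_j$, $j\in J$. Then $0\le f\le q$. The conjugate $f^*$ is the supremum of the $1$-strongly convex functions $q^*$ and $q_j^*$, so $\nabla f$ exists and is $1$-Lipschitz. By convexity,
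\begin{equation}\label{e:valley}
f(re_1)\le\varepsilon_j\le\omega(r)\quad\text{for } r\in[r_{j+1},r_j],\ j\in J.
\end{equation}

Let $\Omega$ be the set of points $x$ whose tangent function $\ell_x(u):=\ip{\nabla q(x)}{u}-q(x)$ lies below every $q_j$, $j\in J$. For $x\in\Omega$ we have $\ell_x\le f\le q$ with equality at $x$. Hence $f=q$ and $\nabla f=\nabla q$ on $\Omega$. By \eqref{e:q},
\[
\min(q_j-\ell_x)=\varepsilon_j-r_j\partial_1q(x)-\tfrac12\|\nabla q(x)\|^2+q(x)\ge\varepsilon_j-r_j\partial_1q(x)+0.07\|x\|^2.
\]
The right side is nonnegative if $\partial_1q(x)\le0$, if $\|x\|\le\varepsilon_j$, or if $\|x\|\ge8r_j$. Therefore $\Omega$ contains the sector $\theta\in[2\pi/3,4\pi/3]$ and the annuli
\begin{equation}\label{e:ann}
\{x\mid 2^{-j}\varepsilon_j\le\|x\|\le\varepsilon_j\},\qquad j\in J.
\end{equation}
In particular $f$ is positive on arbitrarily small circles about $0$, so it vanishes only at $0$.

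\emph{Step 3: motion of the angle.} Fix one of the two methods. Let $G_\lambda$ be its step of size $\lambda$ for $f$, and $H_\lambda$ its step for $q$. Both are homeomorphisms of $\R^2$, and
\begin{equation}\label{e:same}
y=G_\lambda x\iff y=H_\lambda x\qquad\forall x,y\in\Omega.
\end{equation}
The map $H_\lambda$ is positively homogeneous and continuous in $\lambda$, with $H_0=\Id$. It preserves the rays $\theta=3\pi/4$ and $\theta=5\pi/4$, on which $\nabla q$ is radial. So it acts on angles by an increasing homeomorphism $\Theta_\lambda$ of $\R$ that fixes $3\pi/4$, $5\pi/4$ and their translates by $2\pi$. For $x\ne0$ we have $\ip{x}{H_\lambda x}>0$, and $\det(x,H_\lambda x)$ equals $-\lambda\,\partial q/\partial\theta$, evaluated at $x$ or at $H_\lambda x$ according to the method. Consequently
\begin{equation}\label{e:turn}
\Theta_\lambda(\theta)<\theta\quad\text{for }\theta\in(5\pi/4,11\pi/4),\ \lambda>0.
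\end{equation}
Divide $\R^2\setminus\{0\}$ into the sectors
\[
\Sigma_1:\ \theta\in[2\pi/3,3\pi/4),\qquad\Sigma_2:\ \theta\in[3\pi/4,4\pi/3],\qquad\Sigma_3:\ \theta\in(4\pi/3,8\pi/3).
\]
By \eqref{e:turn}, $H_\lambda^{-1}\Sigma_1\subset\Sigma_1$ and $H_\lambda\Sigma_2\subset\Sigma_2$. As $\Sigma_1\cup\Sigma_2\subset\Omega$, \eqref{e:same} gives the same inclusions for $G_\lambda$. A sequence $x_{k+1}=G_{\lambda_k}x_k$ with $x_0\neq0$ can thus neither enter $\Sigma_1$ nor leave $\Sigma_2$. It therefore remains eventually in a single sector.

\emph{Step 4: this sector is not $\Sigma_3$.} We have $\|x_{k+1}\|^2\le\|x_k\|^2-\lambda_kf(x_k)$ for gradient steps and $\|x_{k+1}\|^2\le\|x_k\|^2-\lambda_kf(x_{k+1})$ for proximal steps. So $\|x_k\|$ decreases to $0$. The ratios $\|x_{k+1}\|/\|x_k\|$ are at least $1-\lambda_k$ and $(1+\lambda_k)^{-1}$ respectively. Hence every tail contains arbitrarily long strings of consecutive iterates lying in one annulus \eqref{e:ann}. Along such a string $x_{k+1}=H_{\lambda_k}x_k$. If the string lies in $\Sigma_3$, then by \eqref{e:turn} and compactness each step decreases the angle by at least a fixed positive amount. The angle remains in $(5\pi/4,11\pi/4)$, so this is impossible for long strings.

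The tail therefore lies in $\Sigma_1\cup\Sigma_2$, where $\nabla f=\nabla q$. By \eqref{e:q} its steps contract the norm by $1-0.45\lambda_k$ and $(1+0.45\lambda_k)^{-1}$ respectively, which gives \eqref{e:rate}.

On $\R^2$ take $h=f_{\rm odd}$. On $\R^4$ take $h(x,x')=f_{\rm odd}(x)+f_{\rm even}(x')$. Both methods act on the two components separately, so (ii) persists, and (i) follows from \eqref{e:valley}.
\end{proof}

\subsection{Necessary conditions}
In Theorem \ref{t:flat} the constant $\gamma$ depends on the starting point. If it does not, at most a logarithm is lost.

\begin{propn}[uniform convergence implies a logarithmic error bound]\label{t:log}
Let $T$ be averaged and let the iteration converge R-linearly, uniformly near $\xb\in\Fix T$. Then there is a $C$ such that
\begin{equation}\label{e:log}
\res(x)\ge\frac{d}{C\log(1/d)},\qquad d:=\dist(x,\Fix T),
\end{equation}
for all $x\notin\Fix T$ near $\xb$. If $T$ is semialgebraic, then $T-\Id$ is metrically subregular at $\xb$.
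\end{propn}
\begin{proof}
We have $d\le\|x-T^kx\|+\gamma c^k\le k\res(x)+\gamma c^k$. The least $k\ge1$ with $\gamma c^k\le d/2$ gives \eqref{e:log}. Now let $T$ be semialgebraic and let $U$ be a small closed ball about $\xb$, which we may assume is not contained in $\Fix T$. The function $r\mapsto\min\{\res(x)\mid x\in U,\ \dist(x,\Fix T)\ge r\}$ is positive and semialgebraic. So it is asymptotic to $ar^p$ as $r\downarrow0$ for some $a>0$ and $p$, and \eqref{e:log} forces $p\le1$.
\end{proof}

The next result needs no uniformity at all. It applies to every definable averaged mapping with a unique fixed point, since definable Lipschitz mappings are directionally differentiable.

\begin{thm}[necessity of metric subregularity: unique fixed points]\label{t:dd}
Let $T$ be averaged, with $\Fix T=\{\xb\}$, and directionally differentiable at $\xb$. If $T-\Id$ is not metrically subregular at $\xb$, then there are sequences starting arbitrarily close to $\xb$ with $\|x_{k+1}-\xb\|/\|x_k-\xb\|\to1$.
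\end{thm}
\begin{proof}
Let $\xb=0$ and $S:=T'(0;\cdot)$. Then $S$ is averaged and positively homogeneous, and $Tx=Sx+o(\|x\|)$ because $T$ is Lipschitz. The cone $K:=\Fix S$ is not $\{0\}$, for otherwise $T-\Id$ would be metrically subregular. Put
\[
\alpha(x):=\max\{\ip xv\mid v\in K,\ \|v\|=1\}/\|x\|\qquad(x\ne0).
\]
For $v\in K$, letting $t\to\infty$ in $\|Sx-tv\|\le\|x-tv\|$ gives $\ip{Sx}v\ge\ip xv$. By \eqref{e:av}, $\|Sx\|<\|x\|$ unless $x\in K$. So if $\alpha(x)\ge1/2$, then $Sx\ne0$ and $\alpha(Sx)\ge\alpha(x)$. Equality holds only if $x\in K$, that is, $\alpha(x)=1$.

By compactness of the unit sphere, $T$ maps the small points of the cone $\{\alpha\ge1/2\}$ into this cone. Start at a small $x_0\in K\setminus\{0\}$ and let $\ell:=\liminf\alpha(x_k)\ge1/2$. Along a subsequence, $\alpha(x_{k+1})\to\ell$ and $x_k/\|x_k\|\to e$. Then $\alpha(Se)=\ell\le\alpha(e)$, so $\ell=1$. All cluster points of $x_k/\|x_k\|$ thus lie in $K$, and the claim follows.
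\end{proof}

For arbitrary fixed point sets, differentiability can be replaced by a comparison of the residual with a convex function. The tail of a single sequence then controls its first step.

\begin{thm}[necessity of metric subregularity: convex comparison]\label{t:cmp}
Let $T$ be averaged and let $U$ be a closed ball about $\xb\in\Fix T$. Suppose that a convex function $D:U\to\R_+$ and a constant $C>0$ satisfy
\begin{equation}\label{e:cmp}
\res(x)\le D(x),\qquad D(x)^2\le C\res(x)\dist(x,\Fix T)\qquad\forall x\in U.
\end{equation}
For each $c\in(0,1)$ there is a $\kappa$, depending only on $c$, $C$, $\nu$ and $\dim\E$, such that $\dist(x_0,\Fix T)\le\kappa\res(x_0)$ whenever the sequence starting at $x_0\in U$ converges R-linearly with rate $c$.
\end{thm}
\begin{proof}
The sequence and its limit lie in $U$. Translate the limit to $0$, so that $D(0)=0$, and assume $x_0\ne0$. Call $p\in U\setminus\{0\}$ \emph{$\varepsilon$-slow} if $D(p)\le\varepsilon\|p\|$. By convexity, this implies $\res(\tau p)\le\varepsilon\|\tau p\|$ for all $\tau\in(0,1]$. Conversely, $\res(p)\le\varepsilon\|p\|$ implies that $p$ is $\sqrt{C\varepsilon}$-slow. Put
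\[
V(p):=\bigcup_{0<\tau\le1}\{x\mid\|x-\tau p\|\le\tfrac12\|\tau p\|\},\qquad C_1:=\max\{1,(8C)^{1/2}\nu^{-1/4}\}.
\]

We claim that \emph{if $p$ is $\varepsilon$-slow with $\varepsilon\le1/4$, $x\in V(p)\cap U$ and $Tx\notin V(p)$, then $Tx$ is nonzero and $C_1\varepsilon^{1/4}$-slow.} Indeed, take $y=\tau p$ with $\|x-y\|\le\frac12\|y\|<\|Tx-y\|$. Then $\|Tx-Ty\|\ge(\frac12-\varepsilon)\|y\|$, so \eqref{e:av} gives $\nu\|(x-Tx)-(y-Ty)\|^2\le\varepsilon\|y\|^2$. Hence $\res(Tx)\le\res(x)\le2\sqrt{\varepsilon/\nu}\,\|y\|$. Also $\|Tx-y\|\le\|x-y\|+\res(y)\le\frac34\|y\|$, so $\|y\|\le4\|Tx\|$. The claim follows.

Let $N$ be the largest number of unit vectors with mutual distances greater than $1/2$. Choose an integer $L$ with $c^L<1/6$. Put $\varepsilon_N:=1/(4L)$ and $\varepsilon_i:=(\varepsilon_{i+1}/C_1)^4$ for $i<N$.

Suppose that $x_0$ is $\varepsilon_1$-slow. Let $p_1:=x_0$ and, as long as one exists, let $p_{i+1}$ be the first iterate outside $V(p_1)\cup\dots\cup V(p_i)$. By the claim, $p_i$ is $\varepsilon_i$-slow for $i\le N$, and $p_{N+1}$ would be nonzero. For $l<i$ we have $\|p_i\|\le\|p_l\|$ and $p_i\notin V(p_l)$. Taking $\tau=\|p_i\|/\|p_l\|$ shows that $p_i/\|p_i\|$ and $p_l/\|p_l\|$ are more than $1/2$ apart. So there are at most $N$ points $p_i$.

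Thus for every $k$ there is a $y\ne0$ with $\|x_k-y\|\le\frac12\|y\|$ and $\res(y)\le\|y\|/(4L)$. Then
\[
\|x_{k+L}-y\|\le\|x_k-y\|+L\res(y)\le\tfrac34\|y\|,\qquad\text{so}\qquad\|x_{k+L}\|\ge\tfrac14\|y\|\ge\tfrac16\|x_k\|.
\]
This contradicts convergence with rate $c$. Hence $x_0$ is not $\varepsilon_1$-slow, and \eqref{e:cmp} gives the result with $\kappa=C/\varepsilon_1^2$.
\end{proof}

\section{Nonconvex alternating projections}\label{s:ncvx}
In this section $A$ and $B$ are closed and definable, and $(\ab,\bb)$ is a fixed pair at which the projectors are \emph{calm}: for some $L\ge1$ and all small $w$,
\begin{equation}\label{e:calm}
\|b-\bb\|\le L\|w\|\quad\forall b\in P_B(\ab+w),\qquad\|a-\ab\|\le L\|w\|\quad\forall a\in P_A(\bb+w).
\end{equation}
This is pointwise almost nonexpansiveness in the sense of \cite[Definition 3.2]{LTT}, with arbitrarily large violation. It holds for convex sets, and for all sets when $g=0$. The projectors may be multivalued arbitrarily close to the fixed pair.

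\subsection{The tangent problem}
Define
\[
\varphi_0(w):=\sup_{b\in B}\Big\{\ip w{b-\bb}-\tfrac12\big(\|b-\ab\|^2-\|g\|^2\big)\Big\},\qquad
\varphi_1(w):=\sup_{a\in A}\Big\{\ip w{a-\ab}-\tfrac12\big(\|a-\bb\|^2-\|g\|^2\big)\Big\}.
\]
The suprema are attained exactly on $P_B(\ab+w)$ and $P_A(\bb+w)$. So the $\varphi_i$ are finite convex functions, and
\begin{equation}\label{e:sub}
P_B(\ab+w)-\bb\subset\partial\varphi_0(w),\qquad P_A(\bb+w)-\ab\subset\partial\varphi_1(w).
\end{equation}
By \eqref{e:calm}, $0\le\varphi_i(w)\le L\|w\|^2$ for small $w$.

\begin{lemma}[second-order limits]\label{t:blow}
There are compact convex sets $K_0,K_1$ containing $0$, with support functions $N_0,N_1$, such that the following hold.
\begin{enumerate}[(i)]
\item $t^{-2}\varphi_i(t\,\cdot)\to\frac12N_i^2$ uniformly on bounded sets as $t\downarrow0$.
\item If $0<t_j\to0$, $w_j/t_j\to e$ and $w_j^+\in\partial\varphi_i(w_j)$, then $(w_j^+/t_j)$ is bounded. Each of its cluster points has the form $N_i(e)\xi$ with $\xi\in K_i$ and $\ip\xi e=N_i(e)$.
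\item Call $\rho$ \emph{critical} if $\rho=\ip\xi\eta=N_1(\xi)=N_0(\eta)$ for some $(\xi,\eta)\in K_0\times K_1$. There are only finitely many critical numbers.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $w$ the function $t\mapsto t^{-2}\varphi_i(tw)$ is definable and bounded near $0$, so it has a limit. The limit function is definable, finite, convex and positively homogeneous of degree two. It is therefore $\frac12N_i^2$ for a finite gauge $N_i$ \cite[Corollary 15.3.1]{Roc}, which is the support function of a definable compact convex set $K_i\ni0$. Pointwise convergence of finite convex functions is locally uniform, and subgradients at convergent points approach the subdifferential of the limit \cite[Theorems 10.8 and 24.5]{Roc}. Since $\partial(\frac12N_i^2)(e)=N_i(e)\partial N_i(e)$, this proves (i) and (ii).

The pairs in (iii) form a definable set. Along a $C^1$ arc $(\xi(t),\eta(t))$ in it, the function $s\mapsto\ip{\xi(s)}{\eta(t)}$ is maximal at $s=t$, so $\ip{\xi'}\eta=0$. Likewise $\ip\xi{\eta'}=0$. Hence $\ip\xi\eta$ is constant on each of the finitely many components.
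\end{proof}

\begin{defn}[cosine of a fixed pair]
$\sigma:=\max\{\ip\xi\eta\mid\xi\in K_0,\ \eta\in K_1\}$.
\end{defn}

If the projectors are differentiable at the fixed pair, then $\sigma^2$ is the spectral radius of the derivative of $T_{AP}$. If $g=0$, then $\sigma$ is the largest inner product of tangent vectors to $A$ and $B$ of length at most one.

\subsection{Necessary and sufficient conditions for local linear convergence}
We call $\ab$ \emph{attracting} if every alternating projections sequence starting near $\ab$ converges to $\ab$, at whatever speed.

\begin{thm}[subtransversality is necessary for definable sets]\label{t:tame}
Let $A$ and $B$ be closed and definable, let $(\ab,\bb)$ be a fixed pair satisfying \eqref{e:calm}, and let $\ab$ be attracting. Then $\sigma\le1$, and every sequence starting near $\ab$ satisfies
\begin{equation}\label{e:sigma}
\limsup_{k\to\infty}\|x_k-\ab\|^{1/k}\le\sigma^2,
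\end{equation}
with equality for some sequences starting arbitrarily close to $\ab$. Moreover, the following are equivalent.
\begin{enumerate}[(i)]
\item The iteration converges R-linearly, individually near $\ab$.
\item $\sigma<1$.
\item There are $\gamma>0$ and $c<1$ with $\|x_k-\ab\|\le\gamma c^k\|x_0-\ab\|$ for all sequences starting near $\ab$.
\item $T_{AP}-\Id$ is metrically subregular at $\ab$.
\end{enumerate}
Each of them implies that $\{A,B\}$ is subtransversal at $(\ab,\bb)$.
\end{thm}

In contrast with \cite[Theorem 3.11]{LTT}, no balance between $L$ and the constant of metric subregularity is required once $\ab$ is known to attract.

\begin{proof}
Put $w_{2k}:=x_k-\ab$ and $w_{2k+1}:=b_k-\bb$, and read the indices of $\varphi$, $N$ and $K$ modulo $2$. Then $w_{k+1}\in\partial\varphi_k(w_k)$ by \eqref{e:sub}. Let $M>0$ bound the norm on $K_0\cup K_1$.

\emph{Step 1: the upper bound.} Fix $m\ge2$. By Lemma \ref{t:blow}(ii), the vectors $(w_0,\dots,w_m)/\|w_0\|$ stay bounded as $w_0\to0$, and each cluster point $(e_0,\dots,e_m)$ satisfies
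\begin{equation}\label{e:chain}
e_{k+1}\in N_k(e_k)K_k,\qquad\text{hence}\qquad N_{k+1}(e_{k+1})\le\sigma N_k(e_k).
\end{equation}
Thus $\|e_m\|\le M^2\sigma^{m-1}$. Given $c>\sigma$, choose an even $m$ with $M^2\sigma^{m-1}<c^m$. Then $\|w_m\|\le c^m\|w_0\|$ whenever $w_0$ is small. Together with \eqref{e:calm}, this proves \eqref{e:sigma} and (ii)$\Rightarrow$(iii). Clearly (iii)$\Rightarrow$(i).

\emph{Step 2: stability.} Along a sequence starting at $a\in A$ near $\ab$, the numbers $\dist(x_k,B)$ are nonincreasing with limit $\|g\|$. So $\dist(a,B)\ge\|g\|$. If equality holds, then $\|x_1-b_0\|=\|a-b_0\|$, so $a\in P_Ab_0$. The constant sequence at $a$ is then admissible, which forces $a=\ab$. Hence $\ab$ is a strict local minimizer of $\dist(\cdot,B)$ on $A$. Constant sequences also show that $\ab$ is isolated in $\Fix T_{AP}$.

For small $\varepsilon>0$, a sequence starting in $A$ close enough to $\ab$ therefore never meets the compact set $\{a\in A\mid\varepsilon\le\|a-\ab\|\le L^2\varepsilon\}$. By \eqref{e:calm} it cannot jump over this set. Since $x_1\in A$ always, we conclude that $\sup_k\|w_k\|\to0$ as $w_0\to0$.

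\emph{Step 3: a sequence with the worst rate.} If $\sigma=0$, equality in \eqref{e:sigma} and (ii) are trivial. Otherwise choose $c\in(0,\sigma)$ such that $[c,\sigma)$ contains no critical number. Put $s_k:=N_k(w_k)$ and, if $s_k>0$,
\[
\xi_k:=w_{k+1}/s_k,\qquad\rho_k:=s_{k+1}/s_k=N_{k+1}(\xi_k).
\]
Consider any infinite family of steps, possibly from different sequences, with $k$ of fixed parity, $0<s_k\to0$, $\xi_k$ bounded and $\rho_k\ge c$. By Lemma \ref{t:blow}(ii) with $t=s_k$, we may pass to a subfamily along which
\begin{equation}\label{e:lim}
\xi_k\to\xi,\qquad\xi_{k+1}\to\eta\in K_{k+1},\qquad\rho_k\to\rho:=N_{k+1}(\xi)=\ip\xi\eta,\qquad\rho_{k+1}\to N_k(\eta).
\end{equation}
If also $\dist(\xi_k,K_k)\to0$, then $\xi\in K_k$, and so
\begin{equation}\label{e:mono}
\sigma\ge N_k(\eta)\ge\rho\ge c,\qquad\text{and}\qquad N_k(\eta)=\rho\ \text{ only if }\ \rho=\sigma,
\end{equation}
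because $N_k(\eta)=\rho$ makes $\rho$ critical. In particular $N_k(\eta)>c$.

Arguing by contradiction, we obtain $\delta>0$ such that $\rho_{k+1}\ge c$ whenever $0<s_k<\delta$ and
\begin{equation}\label{e:trap}
\dist(\xi_k,K_k)<\delta,\qquad\rho_k\ge c.
\end{equation}
In the same way \eqref{e:lim} gives $\delta'\in(0,\delta)$ such that \eqref{e:trap} and $0<s_k<\delta'$ imply $\dist(\xi_{k+1},K_{k+1})<\delta$. So \eqref{e:trap} passes from $k$ to $k+1$ as long as $s_k<\delta'$.

Take $\eta^*\in K_1$ with $N_0(\eta^*)=\sigma$ and start at $w_0=t\eta^*$, so that $s_0=t\sigma$. As $t\downarrow0$, the vectors $\xi_0$ stay bounded and cluster only at points $\xi\in K_0$ with $\ip\xi{\eta^*}=\sigma$. Hence $\rho_0\to\sigma$. For small $t$, \eqref{e:trap} thus holds at $k=0$, and $s_k<\delta'$ for all $k$ by Step 2. So \eqref{e:trap} holds for all $k$.

Since $s_k\to0$, \eqref{e:lim} now gives $\dist(\xi_k,K_k)\to0$. Let $\ell:=\liminf\rho_k$ and apply \eqref{e:mono} along a subsequence with $\rho_{k+1}\to\ell$. We get $\ell=N_k(\eta)\ge\rho\ge\ell$, so $\ell=\sigma$. Hence $s_{k+1}/s_k\to\sigma$, which forces $\sigma\le1$. As $s_k\le M\|w_k\|$, equality holds in \eqref{e:sigma}. In particular (i)$\Rightarrow$(ii).

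\emph{Step 4: (ii) implies (iv) and subtransversality.} If (iv) fails, there are points $x\to\ab$, $x\neq\ab$, with $\dist(x,T_{AP}x)=o(\|x-\ab\|)$. In the limit we obtain $e_0,e_1,e_2$ satisfying \eqref{e:chain} with $e_2=e_0$ and $\|e_0\|=1$. If subtransversality fails, there are such points with $\Psi(x)=o(\|x-\ab\|)$. Since $x+g=\bb+(x-\ab)$, \eqref{e:sub} and Lemma \ref{t:blow}(ii) give \eqref{e:chain} with unit vectors $e_0=e_1=e_2$. In both cases $N_0(e_0)\le\sigma^2N_0(e_0)$. So $N_0(e_0)=0$, and then $e_1=e_2=0$, a contradiction.

\emph{Step 5: (iv)$\Rightarrow$(ii).} Since $\ab$ is an isolated fixed point, $\|x-\ab\|\le\kappa\dist(x,T_{AP}x)$ near $\ab$. Let $\Phi(a,b):=\frac12\|a-b\|^2-\frac12\|g\|^2$. By Step 2 and \eqref{e:calm}, there is a closed ball $V$ about $\ab$ such that $(\ab,\bb)$ is the unique minimizer of $\Phi$ on $(A\cap V)\times B$.

For small $v\in\E$, let $(a,b)$ minimize $\Phi(a,b)-\ip v{b-\bb}$ on this set. Then $(a,b)\to(\ab,\bb)$ as $v\to0$. Minimality in $b$ gives $b\in P_B(a+v)$. Minimality in $a$ gives $a\in P_Ab$, because $P_Ab\subset V$. Thus $a\in T_{AP}(a+v)$, so $\|a+v-\ab\|\le\kappa\|v\|$ and $\|b-\bb\|\le L\kappa\|v\|$. The minimal value is therefore at least $-L\kappa\|v\|^2$. Given any $(a,b)\in A\times B$ near $(\ab,\bb)$, the choice $v=(b-\bb)/(2L\kappa)$ yields
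\begin{equation}\label{e:qg}
\Phi(a,b)\ge\|b-\bb\|^2/(4L\kappa).
\end{equation}

We may assume $\sigma>0$ and use the sequence of Step 3. For even $k$, the definitions of $\varphi_0$ and $\varphi_1$ give
\[
\Phi(\ab+w_{k+2},\bb+w_{k+1})=\ip{w_k}{w_{k+1}}-\varphi_0(w_k)-\varphi_1(w_{k+1}).
\]
The vectors $w_k/s_k=\xi_{k-1}/\rho_{k-1}$ are bounded and $N_0(w_k/s_k)=1$. By Lemma \ref{t:blow}(i) and (ii), the right side divided by $s_k^2$ tends to $1-\frac12-\frac12\sigma^2$. On the other hand, $\|w_{k+1}\|/s_k\ge c/M$. So \eqref{e:qg} gives $\sigma<1$.
\end{proof}

\section{Application: inconsistent feasibility with convexity}\label{s:cvx}
Now let $A$ and $B$ be closed and convex, with a fixed pair $(\ab,\bb)$, and write $T=T_{AP}$. Then $T$ is averaged, all fixed pairs have the same gap vector, and $\Fix T=A\cap(B-g)=\Psi^{-1}(0)$ \cite{BB,BC}. The quantities $\ip g{\ab-a}$ and $\ip g{b-\bb}$ are nonnegative on $A$ and $B$. They vanish on the faces
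\[
A_0:=\{a\in A\mid\ip g{\ab-a}=0\}\supset\Fix T,\qquad B_0:=\{b\in B\mid\ip g{b-\bb}=0\}\supset\Fix T+g.
\]

\begin{lemma}[comparison of residuals]\label{t:res}
For $x\in\E$, $b=P_Bx$ and $a=Tx$,
\begin{gather}
\ip g{\ab-a}+\ip g{b-\bb}+\tfrac12\|x+g-b\|^2\le\res(x)\dist(x,\Fix T),\label{e:r1}\\
\res(x)\le\Psi(x)\le\res(x)+2\|x+g-b\|.\label{e:r2}
\end{gather}
Consequently $\{A,B\}$ is subtransversal at $(\ab,\bb)$ if and only if $T-\Id$ is metrically subregular at $\ab$.
\end{lemma}
\begin{proof}
Let $z:=P_{\Fix T}x$, $w:=x-z$, $v:=b-g-z$ and $u:=a-z$. The inequalities characterizing the two projections, tested at $z+g$ and $z$, read $\ip gv\le\ip{w-v}v$ and $-\ip gu\le\ip{v-u}u$. Adding them gives
\[
\ip gv-\ip gu+\tfrac12\|w-v\|^2+\tfrac12\|v-u\|^2\le\tfrac12\|w\|^2-\tfrac12\|u\|^2\le\|w\|\,\|w-u\|,
\]
which proves \eqref{e:r1}. Inequality \eqref{e:r2} follows from $\|P_A(x+g)-a\|\le\|x+g-b\|$. Since $\res(x)\le2\dist(x,\Fix T)$, we get $\res(x)\le\Psi(x)\le3\big(2\res(x)\dist(x,\Fix T)\big)^{1/2}$, and the equivalence follows.
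\end{proof}

\subsection{When subtransversality is necessary}
We say that the faces are \emph{quadratically exposed} if, for some $C$ and all $(a,b)\in A\times B$ near $(\ab,\bb)$,
\begin{equation}\label{e:qe}
\dist^2(a,A_0)\le C\ip g{\ab-a},\qquad\dist^2(b,B_0)\le C\ip g{b-\bb}.
\end{equation}
This is a condition on each set separately, and it is void when $g=0$. It holds for balls and, by Hoffman's bound, for polyhedra. It also holds for the cone of positive semidefinite matrices, because the blocks of such a matrix satisfy $\|X_{12}\|_F^2\le\operatorname{tr}X_{11}\operatorname{tr}X_{22}$. Part (a) below thus extends the equivalence in \cite[Theorem 5.4]{LTT} to infeasible semidefinite problems.

\begin{thm}[necessary and sufficient conditions]\label{t:true}
Subtransversality of $\{A,B\}$ at $(\ab,\bb)$ is equivalent to R-linear convergence of alternating projections near $\ab$
\begin{enumerate}[(a)]
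\item at a common rate, if the faces are quadratically exposed;
\item uniformly, if $A$ and $B$ are semialgebraic;
\item individually, if $A$ and $B$ are definable and $\Fix T=\{\ab\}$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{t:res} we may replace subtransversality by metric subregularity, which implies uniform R-linear convergence. Necessity in (b) and (c) follows from Proposition \ref{t:log} and Theorem \ref{t:dd}.

For (a), consider the convex function $D(x):=2\dist(x,A_0)+2\dist(x+g,B_0)$. We have $P_A(a_0+g)=a_0$ for $a_0\in A_0$ and $P_B(b_0-g)=b_0$ for $b_0\in B_0$. So $\res\le\Psi\le D$. With $a$ and $b$ as in Lemma \ref{t:res},
\[
\tfrac12D(x)\le\res(x)+\dist(a,A_0)+\|x+g-b\|+\dist(b,B_0).
\]
By \eqref{e:r1} and \eqref{e:qe}, each term is at most a constant times $(\res(x)\dist(x,\Fix T))^{1/2}$ near $\ab$. Theorem \ref{t:cmp} applies.
\end{proof}

\subsection{When subtransversality is not necessary}
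For a convex function $h:\R^n\to\R_+$ with minimum $0$, consider
\begin{equation}\label{e:model}
A:=\{(\xi,t)\mid t\ge1+h(\xi)\},\qquad B:=\{(\xi,t)\mid t\le0\}.
\end{equation}
Here $g=(0,-1)$ and $\Fix T=h^{-1}(0)\times\{1\}$. For $t\ge0$ we have $T(\xi,t)=(\xi^+,1+h(\xi^+))$, where $\xi^+$ minimizes $\|\cdot-\xi\|^2+(1+h)^2$. So after the first step the horizontal components form a proximal sequence:
\begin{equation}\label{e:prox}
\xi_k-\xi_{k+1}\in\big(1+h(\xi_{k+1})\big)\partial h(\xi_{k+1}).
\end{equation}
Comparing $\xi^+$ with $\xi$ in the minimization gives
\begin{equation}\label{e:psi}
\Psi(\xi,1)^2=\|\xi-\xi^+\|^2+h(\xi^+)^2\le3h(\xi)\qquad\text{if }h(\xi)\le1.
\end{equation}

\begin{thm}[no error bound is necessary for inconsistent feasibility]\label{t:false}
Let $c\in(0,1)$ and let $\omega:(0,1]\to(0,1]$ be nondecreasing. There are a closed convex set $A\subset\R^5$ with $C^{1,1}$ boundary and a half-space $B$ at distance $1$ from it, with $\Fix T=\{\ab\}$, such that
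\begin{enumerate}[(i)]
\item every alternating projections sequence satisfies $\|x_{k+1}-\ab\|\le c\|x_k-\ab\|$ for all large $k$;
\item for every $r\in(0,1]$ there is an $x$ with $\|x-\ab\|=r$ and $\res(x)\le\Psi(x)\le\omega(r)$.
\end{enumerate}
In $\R^3$ the same is true with (ii) holding along a sequence $r\downarrow0$.
\end{thm}
\begin{proof}
Choose $M\ge1$ with $(1+2M/5)^{-1}<c$. Let $h_0$ be given by Theorem \ref{t:flat} for the function $\omega^2/(3M)$, and use $h=Mh_0$ in \eqref{e:model}. Then (ii) follows from \eqref{e:r2} and \eqref{e:psi}. By \eqref{e:prox}, $(\xi_k)$ is a proximal sequence for $h_0$ with bounded steps $\lambda_k=M(1+h(\xi_{k+1}))\ge M$. Since $h(\xi)=O(\|\xi\|^2)$, we have $\|x_k-\ab\|=(1+o(1))\|\xi_k\|$. So (i) follows from \eqref{e:rate}.
\end{proof}

Dimension three is the smallest in which this can happen. To describe the plane, suppose that $\Fix T=\{\ab\}$ and define the constant of subregularity at scale $2^{-j}$ by
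\[
\kappa_j:=\max\big\{\|x-\ab\|/\res(x)\ \big|\ 2^{-j-1}\le\|x-\ab\|\le2^{-j}\big\},\qquad j\ge0.
\]
By Lemma \ref{t:res}, subtransversality means that $(\kappa_j)$ is bounded.

\begin{thm}[subtransversality on average]\label{t:plane}
Let $\Fix T=\{\ab\}$. If
\begin{equation}\label{e:ces}
\sup_{J\ge1}\ \frac1J\sum_{j<J}\kappa_j<\infty,
\end{equation}
then alternating projections converge R-linearly, uniformly near $\ab$. Conversely, if $\dim\E=2$, $g\ne0$ and they converge R-linearly, individually near $\ab$, then \eqref{e:ces} holds.
\end{thm}
\begin{proof}
The mapping $T$ is the projected gradient step for $f:=\frac12\dist^2(\cdot,B)$ on $A$. So for $k\ge1$ we have $f(x_k)-f(\ab)\le\|x_0-\ab\|^2/(2k)$ and $f(x_k)-f(x_{k+1})\ge\frac12\res(x_k)^2$ \cite[Lemma 2.3 and Theorem 3.1]{BT}. Summing the second inequality from $k$ to $2k-1$ and using monotonicity of the residuals gives $\res(x_{2k})\le\|x_0-\ab\|/k$. Hence a sequence within $2^{-j}$ of $\ab$ is within $2^{-j-1}$ of it after at most $4\kappa_j+2$ further steps. This proves the first assertion.

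For the converse, let $\tau(x)$ be the coordinate of $x-\ab$ orthogonal to $g$. Take a small closed ball $U$ about $\ab$ such that, for $x\in U$, the normal vectors $x-P_Bx$ and $P_Bx-Tx$ make angles less than $\pi/6$ with $-g$ and $g$. A chord of a convex set is orthogonal to some convex combination of normals at its endpoints. So all chords of $P_B(U)$ and of $\Gamma:=T(U)\subset U$ make angles less than $\pi/6$ with the $\tau$-axis. In particular $\|y-y'\|\le2|\tau(y)-\tau(y')|$ on $\Gamma$. Since projectors are monotone operators, it also follows that $T$ preserves the order on $\Gamma$ defined by $\tau$.

Consider the two sequences starting at the points of $\Gamma$ with largest and smallest $\tau$. Let $j$ be large with $\kappa_j>16$, let $x$ attain $\kappa_j$, and put $\varepsilon:=2^{-j}/\kappa_j\ge\res(x)$. Then $y:=Tx\in\Gamma\setminus\{\ab\}$, and we may assume $\tau(y)>0$. Let $(y_k)$ be the first of the two sequences and $k$ the last index with $\tau(y_k)\ge\tau(y)$. Then
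\[
\tau(T^{l+1}y)\le\tau(y_{k+1+l})\le\tau(T^ly)\qquad\forall l\ge0.
\]
Since $\|T^ly-y\|\le l\varepsilon$, this gives $\|y_{k+1+l}-x\|\le(2l+3)\varepsilon$. So at least $\kappa_j/8-2$ iterates lie within $2^{-j-2}$ of $x$, and their distances to $\ab$ lie in $[2^{-j-2},2^{-j+1}]$.

Each iterate is counted for at most four values of $j$. By R-linear convergence, the two sequences have only $O(J)$ iterates at distance at least $2^{-J-1}$ from $\ab$. Hence $\sum_{j<J}\kappa_j=O(J)$.
\end{proof}

The first of our two final examples shows that \eqref{e:ces} is strictly weaker than subtransversality. The conjecture therefore fails even for uniform convergence.

\begin{eg}[the logarithm in \eqref{e:log} is sharp]\label{x:log}
For $i\ge2$ let $n_i:=2^i$ and $t_i:=2^{-n_i}$. The intervals $I_i:=[t_i/n_i,2t_i]$ are disjoint. Let $h:\R\to\R_+$ be even, with $h(0)=0$ and a continuous derivative which equals $t_i/n_i$ on $[t_i/n_i,t_i]$, is affine on $[t_i,2t_i]$, and equals $t$ at all other $t\ge0$. Then $h'$ is nondecreasing and $2$-Lipschitz. Since $\int_{I_i}dt/h'\le2n_i$,
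\[
\int_r^1\frac{dt}{h'(t)}\le\log(1/r)+4\big(1+\log_2(1/r)\big)\qquad(0<r\le1).
\]
Use this $h$ in \eqref{e:model} and start near $\ab=(0,1)$, say with $0<\xi_0\le1$. By \eqref{e:prox},
\[
h'(\xi_k)\le h'(\xi_{k+1})+2(\xi_k-\xi_{k+1})\le3(\xi_k-\xi_{k+1}).
\]
So $k/3\le\int_{\xi_k}^1dt/h'$, and the convergence is uniformly R-linear. But for $\xi=t_i$ we have $\xi-\xi^+\le2t_i/n_i$ and $h(\xi^+)\le t_i/n_i$. Hence $\Psi(t_i,1)\le3t_i/\log_2(1/t_i)$, while $(t_i,1)$ is at distance $t_i$ from $\Fix T$.
\end{eg}

The second example shows that the fixed point in Theorems \ref{t:dd}, \ref{t:tame} and \ref{t:true}(c) cannot be replaced by a set of fixed points. It also shows that uniformity cannot be dropped from Theorem \ref{t:true}(b).

\begin{eg}[finite termination without subtransversality]\label{x:finite}
Fix an integer $p\ge2$. On the unit circle put $m(e):=\|e-e_1\|^{2p}$ for $e\ne e_1$, and $m(e_1):=1$. The function
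\[
h(\xi):=\sup_{\|e\|=1}m(e)\max\{\ip e\xi-1,0\},\qquad\xi\in\R^2,
\]
is convex and semialgebraic, and it vanishes exactly on the closed unit disc $\Delta$. Consider the sets \eqref{e:model}.

Let $\xi=(1,s)$ with $s>0$ small, and $d:=\dist(\xi,\Delta)\ge s^2/3$. Only vectors $e$ with $0<\|e-e_1\|\le2s$ contribute to $h(\xi)$, so $h(\xi)\le12^pd^{p+1}$. By \eqref{e:psi}, $\Psi(\xi,1)=O(d^{(p+1)/2})$. So subtransversality fails at the fixed pair with $\ab=(e_1,1)$.

Nevertheless, every sequence reaches a fixed point in finitely many steps. Otherwise $\xi_k\notin\Delta$ for all $k\ge1$, and $\xi_k\to z$ with $\|z\|=1$. Proximal steps do not increase distances to minimizers, so $\|\xi_k-y\|\ge\|z-y\|$ for all $y\in\Delta$. Expanding the square shows that each cluster point of $(\xi_k-z)/\|\xi_k-z\|$ is normal to $\Delta$ at $z$ (cf.\ \cite{BKW}), and thus equals $z$. For large $k$, this and \eqref{e:prox} give
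\[
\tfrac12m(z)\|\xi_{k+1}-z\|\le h(\xi_{k+1})\le\|\xi_k-\xi_{k+1}\|\,\|\xi_{k+1}-z\|.
\]
This is impossible, since $m(z)>0$ and $\xi_k-\xi_{k+1}\to0$.
\end{eg}

\end{document}
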